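# One Comparison Mix: A Short Proof of the Mixture Reuse Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixture reuse, introduced in Olmix (Chen et al., 2026), updates a language model's data mix while holding the ratios among some domains fixed. The main theorem of Olmix bounds the resulting loss in performance, and its proof passes through eight lemmas. We prove a stronger inequality by evaluating the objective at one feasible mix. The proof takes no derivatives, needs no convexity, and uses only half of the original feasibility assumption. The inequality is tight. The same mix gives a short proof of the companion theorem on added domains, with the constant halved. Two further short arguments treat the case where the feasibility assumptions fail.

## 1 Introduction

The training corpus of a language model (LM) changes during development, and each change calls for a new data mix. Optimizing all the weights again is expensive. Chen et al. (2026) instead keep the old ratios within a block of domains and optimize only the block's total weight and the remaining weights. They justify this with two theorems under a log-linear performance model. We give simpler proofs of both.

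**P1: The performance gap (§3.2.1).** Their main theorem bounds the loss from reuse in terms of the distance between the reused ratios and the optimal ones. The original proof estimates how far a constrained minimizer moves when the ratios change. This requires strong convexity, a stability lemma, and bounds on two gradients and a mixed Hessian.

There is no need to locate that minimizer. Take the optimal mix and replace its ratios within the block by the reused ones. The result is a candidate in the reuse problem, so reuse does at least as well. Its loss is explicit, because the replacement multiplies each exponential term by a single factor. One application of Cauchy–Schwarz finishes the proof.

**P2: The reuse gap (§3.2.2).** Their second theorem bounds how far the optimal ratios move when domains are added. We obtain it by testing first-order optimality against the same candidate.

Our contributions are:

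1. A direct proof of the main theorem, with a smaller constant and fewer assumptions (Theorem 1).
2. A direct proof of the second theorem, with half the constant (Theorem 2).
3. Versions of both bounds that assume no mutual feasibility (§3.3). These are independent additions, and Theorems 1 and 2 do not rely on them.

## 2 Related Work

**Mixture reuse.** The problem, the coupling term and the two theorems are due to Chen et al. (2026), whose proofs are the only ones we know. Our comparison mix already occurs as the intermediate point in their Lemma 6, which splits the performance gap into two differences. They bound the first difference through the stability of the minimizer. We use the fact that, under their own assumption, it is nonpositive. Hu et al. (2026) also reuse old ratios, and they discard a nonpositive term by optimality in the same way. Their bound concerns a different quantity, the error from optimizing a proxy objective.

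**Mixing laws and data constraints.** The log-linear model is adapted from Ye et al. (2025). The repetition constraints are motivated by Muennighoff et al. (2023).

**Perturbation analysis.** Bounding an optimal value by a feasible point is classical, as is bounding the movement of a minimizer by adding two optimality conditions (Bonnans and Shapiro, 2000, Chapter 4). Chen et al. use the latter device too. Proposition 4 borrows the idea of a sign-preserving exchange between two optima from proximity theory (Cook et al., 1986), together with a variant of the inequality of Buzano (1974). We prove what we need in place.

## 3 The Mixture Reuse Problem

### 3.1 Problem Setup

The updated domain set is split into reused domains $\mathcal D_{\rm fix}$ and recomputed domains $\mathcal D_{\rm comp}$. We write vectors in the corresponding two blocks. A *mix* is a probability vector over the domains.

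Domain $j$ has a cap $u_j=kN'_j/R>0$, where $N_j'$ is its size, $k$ is the repetition limit and $R$ is the token budget. Let $\mathcal Q$ be the set of mixes with $q_j\le u_j$ for all $j$. The average loss over $n$ tasks is

$$
F(q)=\frac1n\sum_{i=1}^n\big(c_i+\exp(A_i^\top q)\big),\qquad A_i=[A_{i,\rm fix},A_{i,\rm comp}].
$$

Let $\bar F(q)=\frac1n\sum_i\exp(A_i^\top q)$ be its nonconstant part.

**Full recomputation** returns a minimizer $q^\star$ of $F$ over $\mathcal Q$. We write

$$
q^\star=[\rho^\star q^\star_{\rm fix},\,(1-\rho^\star)q^\star_{\rm comp}],
$$

where $q^\star_{\rm fix}$ and $q^\star_{\rm comp}$ are probability vectors. A block of weight zero may be given any probability vector, and an empty block is omitted.

**Mixture reuse** is given a probability vector $\tilde p$ on $\mathcal D_{\rm fix}$. It returns a minimizer $\hat q$ of $F$ among the mixes in $\mathcal Q$ of the form $[\rho\tilde p,b]$. In the notation of Chen et al., $\tilde p$ is $\tilde p_{\mathcal D_{\rm fix}}$ and $\hat q$ is $q^\star(\tilde p_{\mathcal D_{\rm fix}})$.

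### 3.2 Theoretical Analysis

**Assumptions.** As in Olmix, the log-linear model is exact, and both problems are feasible and solved exactly. Any further hypothesis appears in the statement that uses it.

**Definitions.** All norms are Euclidean. The *performance gap* is $F(\hat q)-F(q^\star)$. The *reuse gap* is $\delta=\|\tilde p-q^\star_{\rm fix}\|\le\sqrt2$. Set

$$
\alpha_i=\|A_{i,\rm fix}\|,\qquad \beta_i=\|A_{i,\rm comp}\|,\qquad a_{\max}=\max_i\alpha_i,\qquad c_{\max}=\max_i(\alpha_i+\beta_i).
$$

The *coupling term* is

$$
\kappa=\Big(\sum_i\alpha_i^2(1+\alpha_i+\beta_i)^2\Big)^{1/2}.
$$

#### 3.2.1 Performance Characterization

Theorem 1 of Chen et al. bounds the performance gap by $C_1\kappa\delta$. Its formal version, in their Appendix C.2, is

$$
F(\hat q)-F(q^\star)\le \bar F(q^\star)\,e^{a_{\max}\delta}\left(\frac{\bar F(\hat q)}{\mu}\,\|\alpha+\beta\|\,\kappa+\|\alpha\|\right)\delta. \tag{1}
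$$

They assume that the objective is $\mu$-strongly convex in $[\rho,b]$. They also assume *mutual feasibility*: each of $q^\star$ and $\hat q$ stays in $\mathcal Q$ when its ratios on $\mathcal D_{\rm fix}$ are replaced by those of the other. We keep only the half of this that concerns $q^\star$:

$$
\rho^\star\tilde p_j\le u_j\qquad\text{for all } j\in\mathcal D_{\rm fix}. \tag{2}
$$

See Appendix A.2 for the proof of the following.

**Theorem 1 (Performance gap).** *If (2) holds, then*

$$
F(\hat q)-F(q^\star)\le \bar F(q^\star)\big(e^{\rho^\star a_{\max}\delta}-1\big). \tag{3}
$$

*In particular, (1) holds for every $\mu>0$, and $F(\hat q)-F(q^\star)\le C_1\kappa\delta$ with $C_1=\bar F(q^\star)e^{\sqrt2\,a_{\max}}$.*

We note three features:

- **The first term in the parentheses of (1) is unnecessary.** The constant $C_1$ depends on neither $\mu$ nor $\tilde p$.
- **Condition (2) is often automatic.** It holds if the old mix respected the caps and gave $\mathcal D_{\rm fix}$ total weight at least $\rho^\star$. This is always the case when domains are added and a feasible old mix is reused in full.
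- **The bound is tight.** Equality holds in (3) in Example 1 (Appendix A.4).

#### 3.2.2 Reuse Gap

In the *Add setting*, $\mathcal D_{\rm fix}$ consists of the old domains and $\mathcal D_{\rm comp}$ of the new ones. The old objective is $h(p)=F([p,0])$. The old feasible set $\mathcal P$ consists of the probability vectors on $\mathcal D_{\rm fix}$ with $p_j\le u_j$, and $\tilde p$ minimizes $h$ over $\mathcal P$. See Appendix A.3 for the proof of the following.

**Theorem 2 (Reuse gap).** *In the Add setting, suppose that $h$ is $\mu_1$-strongly convex on $\mathcal P$ and that $q^\star_{\rm fix}\in\mathcal P$. Then*

$$
\delta\le \frac{\bar F(q^\star)\,e^{c_{\max}(1-\rho^\star)}}{\mu_1}\;\kappa\,(1-\rho^\star). \tag{4}
$$

Both hypotheses are part of Assumption 2 of Chen et al. The formal version of their Theorem 2, in their Appendix C.3, is (4) with an extra factor of 2.

### 3.3 Dropping Mutual Feasibility

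The main text of Olmix states both theorems without the feasibility assumptions made in its appendix. The next two results, proved in Appendix A.4, show what holds without them.

**Proposition 3.** *Let $\eta=\max\{0,\ \rho^\star-\min_{j:\tilde p_j>0}u_j/\tilde p_j\}$ and $u_{\min}=\min_{j\in\mathcal D_{\rm fix}}u_j$. Then $\eta\le\delta/u_{\min}$ and*

$$
F(\hat q)-F(q^\star)\le \bar F(q^\star)\big(e^{\rho^\star a_{\max}\delta+c_{\max}\eta}-1\big).
$$

Put $L=a_{\max}+c_{\max}/u_{\min}$. The performance gap is then always at most $\bar F(q^\star)Le^{\sqrt2L}\delta$. So whenever $\kappa>0$, a bound $C_1\kappa\delta$ holds with $C_1$ independent of $\tilde p$. When $\kappa=0$, such a bound can fail without (2), as Example 2 shows.

The hypothesis $q^\star_{\rm fix}\in\mathcal P$ in Theorem 2 fails whenever $\rho^\star<1$ and $q^\star$ fills an old domain to its cap. It can be removed while keeping the original Olmix constant.

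**Proposition 4.** *In the Add setting, suppose that $h$ is $\mu_1$-strongly convex on the probability simplex over $\mathcal D_{\rm fix}$. Then (4) holds with its right side doubled, whether or not $q^\star_{\rm fix}\in\mathcal P$.*

## 4 Discussion

The main theorem of Olmix follows from one comparison. The proof also shows where coupling matters. Under (2), the rate at which a reuse gap becomes a performance gap is controlled by $\bar F(q^\star)$ and the coefficients of the reused domains. The products $\alpha_i\beta_i$ enter only when we bound the reuse gap itself.

**Limitations.** Like the original analysis, ours ignores regression error, proxy-to-target transfer and the KL penalty used in practice. The bounds involve $q^\star$, so they do not by themselves give a certificate that can be computed before recomputation. We make no claim that the constants in Theorem 2 or the propositions are optimal.

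**Future work.** Theorem 1 applies to every domain update satisfying (2), whereas Theorem 2 covers only additions. Quantitative bounds on the reuse gap for partitioned and revised domains are a natural next step.

## A Proofs for Section 3

### A.1 Definitions and Notation

Write $\Delta=\tilde p-q^\star_{\rm fix}$, so that $\delta=\|\Delta\|$. Let $w_i=\frac1n\exp(A_i^\top q^\star)$, so that $\sum_iw_i=\bar F(q^\star)$. The *comparison mix* is

$$
q^\circ=[\rho^\star\tilde p,\,(1-\rho^\star)q^\star_{\rm comp}]=q^\star+[\rho^\star\Delta,\,0].
$$

### A.2 Proof for Theorem 1

By (2), $q^\circ$ is feasible for the reuse problem, so $F(\hat q)\le F(q^\circ)$. By Cauchy–Schwarz, $A_{i,\rm fix}^\top\Delta\le a_{\max}\delta$. Hence

$$
F(\hat q)-F(q^\star)\;\le\;F(q^\circ)-F(q^\star)\;=\;\sum_iw_i\big(e^{\rho^\star A_{i,\rm fix}^\top\Delta}-1\big)\;\le\;\bar F(q^\star)\big(e^{\rho^\star a_{\max}\delta}-1\big).
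$$

This is (3). Since $e^x-1\le xe^x$ and $\rho^\star\le1$, the right side is at most $\bar F(q^\star)e^{a_{\max}\delta}a_{\max}\delta$. The remaining claims follow from $a_{\max}\le\|\alpha\|\le\kappa$ and $\delta\le\sqrt2$. ∎

### A.3 Proof for Theorem 2

Put $\varepsilon=1-\rho^\star$. Let $g=\sum_iw_iA_{i,\rm fix}$, which is the first block of $\nabla F(q^\star)$.

Since $\tilde p\in\mathcal P$, we have $q^\circ\in\mathcal Q$. First-order optimality of $q^\star$ against $q^\circ$, and of $\tilde p$ against $q^\star_{\rm fix}\in\mathcal P$, gives

$$
\nabla h(\tilde p)^\top\Delta\le0\le\rho^\star g^\top\Delta .
$$

Combining this with strong convexity,

$$
\mu_1\delta^2\le\big(\nabla h(\tilde p)-\nabla h(q^\star_{\rm fix})\big)^\top\Delta\le\big(\rho^\star g-\nabla h(q^\star_{\rm fix})\big)^\top\Delta=\sum_iw_i(\rho^\star-e^{t_i})\,A_{i,\rm fix}^\top\Delta,
$$

where

$$
t_i=A_i^\top\big([q^\star_{\rm fix},0]-q^\star\big)=\varepsilon\big(A_{i,\rm fix}^\top q^\star_{\rm fix}-A_{i,\rm comp}^\top q^\star_{\rm comp}\big).
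$$

Probability vectors have norm at most 1, so $|t_i|\le\varepsilon(\alpha_i+\beta_i)$. Therefore

$$
|\rho^\star-e^{t_i}|\le\varepsilon+|t_i|e^{|t_i|}\le\varepsilon e^{c_{\max}\varepsilon}(1+\alpha_i+\beta_i).
$$

Using $|A_{i,\rm fix}^\top\Delta|\le\alpha_i\delta$ and $\alpha_i(1+\alpha_i+\beta_i)\le\kappa$, we get $\mu_1\delta^2\le\bar F(q^\star)e^{c_{\max}\varepsilon}\kappa\varepsilon\delta$. This gives (4). ∎

### A.4 Additional Theoretical Results

#### A.4.1 Two examples

Both examples have one task and three domains, of which the first two are reused.

**Example 1 (Equality in Theorem 1).** Fix $\lambda>0$ and $\rho\in(0,1)$. Take $A_1=(\lambda/\sqrt2,-\lambda/\sqrt2,-\lambda)$ and caps $(1,1,1-\rho)$. Then $q^\star=(0,\rho,1-\rho)$ and $a_{\max}=\lambda$.

For $\tilde p=(t,1-t)$ with $t\in[0,1]$, condition (2) holds, $\delta=\sqrt2\,t$, and $\hat q=(\rho t,\rho(1-t),1-\rho)$. Thus $A_1^\top(\hat q-q^\star)=\rho\lambda\delta$, and (3) is an equality.

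**Example 2 (Condition (2) cannot simply be deleted).** Take $A_1=(0,0,1)$ and all caps equal to $1/2$. Then $q^\star=(1/2,1/2,0)$ and $\kappa=0$.

The feasible old mix $(1/2,0,1/2)$ gives $\tilde p=(1,0)$, and it is the only feasible mix with these ratios. The performance gap is $e^{1/2}-1>0$.

#### A.4.2 Proof for Proposition 3

If $\eta=0$, then (2) holds and Theorem 1 applies. Otherwise let $\bar\rho=\rho^\star-\eta=\min_{j:\tilde p_j>0}u_j/\tilde p_j$.

The mix $\hat q$ puts weight at most $\bar\rho$ on $\mathcal D_{\rm fix}$. So the caps on $\mathcal D_{\rm comp}$ sum to at least $1-\bar\rho=(1-\rho^\star)+\eta$. We can therefore add a vector $y\ge0$ of total mass $\eta$ to the second block of $q^\star$ without exceeding any cap. The mix

$$
q'=[\bar\rho\tilde p,\,(1-\rho^\star)q^\star_{\rm comp}+y]=q^\star+[\rho^\star\Delta-\eta\tilde p,\;y]
$$

is feasible for the reuse problem and satisfies $A_i^\top(q'-q^\star)\le\rho^\star a_{\max}\delta+c_{\max}\eta$. Using $q'$ in place of $q^\circ$ in Appendix A.2 gives the stated bound.

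Finally, let $j$ attain the minimum defining $\bar\rho$. Then $\tilde p_j=u_j/\bar\rho\ge u_{\min}$ and $u_j\ge\rho^\star(q^\star_{\rm fix})_j$. Hence

$$
\eta\,u_{\min}\le\eta\tilde p_j=\rho^\star\tilde p_j-u_j\le\rho^\star\Delta_j\le\delta.\qquad∎
$$

#### A.4.3 Proof for Proposition 4

Keep $\varepsilon$ and $g$ from Appendix A.3, and put $E=e^{c_{\max}\varepsilon}$. If there is only one old domain, then $\delta=0$. If $\varepsilon=0$, then $q^\star_{\rm fix}\in\mathcal P$ and Theorem 2 applies. Assume that neither is the case.

**Step 1: A feasible exchange.** The entries of $v=\tilde p-\rho^\star q^\star_{\rm fix}$ sum to $\varepsilon$, so its positive part $v^+$ has mass at least $\varepsilon$. Define

$$
s=v^+/\|v^+\|_1,\qquad d=v-\varepsilon s,\qquad z=\tilde p-d=\rho^\star q^\star_{\rm fix}+\varepsilon s .
$$

The entries of $d$ sum to zero, and each $d_j$ lies between $0$ and $v_j$. In particular $s^\top d\ge0$.

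Both $\tilde p-d$ and $\rho^\star q^\star_{\rm fix}+d$ lie coordinatewise between $\tilde p$ and $\rho^\star q^\star_{\rm fix}$. They are therefore nonnegative and respect the caps. So $z\in\mathcal P$ and $q^\star+[d,0]\in\mathcal Q$. First-order optimality gives $\nabla h(\tilde p)^\top d\le0\le g^\top d$.

**Step 2: Bounding $d$.** Now let

$$
t_i=A_i^\top([z,0]-q^\star)=\varepsilon\big(A_{i,\rm fix}^\top s-A_{i,\rm comp}^\top q^\star_{\rm comp}\big),
$$

so that $|t_i|\le c_{\max}\varepsilon$. By the mean value theorem, $1-e^{t_i}=-\theta_it_i$ with $0<\theta_i\le E$. Strong convexity and Step 1 give

$$
\mu_1\|d\|^2\le\big(g-\nabla h(z)\big)^\top d=\sum_iw_i\theta_i(-t_i)\,A_{i,\rm fix}^\top d .
$$

Suppose $d\ne0$, and let $\bar d=d/\|d\|$. Since $s^\top\bar d\ge0$, we have $\|s-\bar d\|^2\le2$. Hence

$$
-4\,(A_{i,\rm fix}^\top s)(A_{i,\rm fix}^\top\bar d)\le\big(A_{i,\rm fix}^\top(s-\bar d)\big)^2\le2\alpha_i^2 .
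$$

It follows that $(-t_i)A_{i,\rm fix}^\top d\le\varepsilon(\alpha_i^2/2+\alpha_i\beta_i)\|d\|$, and so

$$
\mu_1\|d\|\le\varepsilon E\sum_iw_i\big(\tfrac12\alpha_i^2+\alpha_i\beta_i\big). \tag{5}
$$

This also holds when $d=0$.

**Step 3: Bounding $\Delta$.** Let $\xi$ be a unit vector pointing from $z$ toward another point of the simplex. Strong convexity gives

$$
\mu_1\le\xi^\top\nabla^2h(z)\,\xi=\sum_iw_ie^{t_i}(A_{i,\rm fix}^\top\xi)^2\le E\sum_iw_i\alpha_i^2. \tag{6}
$$

Since $\Delta=d+\varepsilon(s-q^\star_{\rm fix})$, we have $\delta\le\|d\|+\sqrt2\,\varepsilon$. Combining (5), (6) and $\tfrac12+\sqrt2<2$,

$$
\mu_1\delta\le\varepsilon E\sum_iw_i\Big(\big(\tfrac12+\sqrt2\big)\alpha_i^2+\alpha_i\beta_i\Big)\le2\,\bar F(q^\star)\,E\,\kappa\,\varepsilon.\qquad∎
$$
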